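# The exact price of convex rearrangement in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birke and Dette estimate a convex regression function by sorting an estimate of its derivative and integrating the result. We determine how accurate this method can be made by the choice of a linear initial estimate. For normal errors, convex functions of Hölder smoothness $s\ge2$ and $L^p$-loss with $1\le p<\infty$, the best worst-case rate is $n^{-s/(2s+3)}$, whereas the minimax rate is $n^{-s/(2s+1)}$. More generally, if the curvature is at least $\kappa$ and the data may select among $M$ linear initial estimates, the best rate is
$$\max\Big\{n^{-s/(2s+1)},\ \min\big\{(n\log^2(eM))^{-s/(2s+3)},\ (n\kappa)^{-s/(s+3)}\big\}\Big\}.$$
The minimax rate is therefore attainable exactly when $\kappa$ is at least of order $n^{-(s-2)/(2s+1)}$ or $\log M$ is at least of order $n^{1/(2s+1)}$. The lower bound requires neither locality nor smoothness of the weights, and it holds for every choice of the constant of integration.

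AMS Subject classification: 62G08, 62C20

Keywords and Phrases: convex regression, nondecreasing rearrangement, linear smoother, minimax lower bound, estimator selection

## 1 Introduction

A convenient way to impose a shape constraint is to smooth the data first and to repair the shape afterwards. For monotonicity the repair can be done by sorting [see Dette, Neumeyer and Pilz (2006) or Anevski and Fougères (2019)], and this never increases the $L^p$-error [see Chernozhukov, Fernández-Val and Galichon (2009)]. Birke and Dette (2007) carried the idea over to convexity. They sort the derivative of an unconstrained estimate and integrate it. Their main result states that, for a fixed strictly convex function and at a point of positive curvature, the outcome agrees to first order with the initial kernel estimate. They also suggest local polynomial, series and spline estimates as starting points.

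Other convex estimates have guarantees that need no positive curvature. Least squares attains the rate $n^{-2/5}$ for equispaced designs [see Guntuboyina and Sen (2015) or Bellec (2018)] and is faster on linear pieces [see Chen and Wellner (2016)]. Projecting a smoother [see Mammen, Marron, Turlach and Wand (2001)] preserves its $L^2$-rate. Taking its greatest convex minorant preserves its uniform rate [see Aguilera, Forzani and Morin (2010) or Chen, Chernozhukov, Fernández-Val, Kostyshak and Luo (2021)].

Sorting is known to behave differently when its target is flat. Davydov and Vershik (1998) found deterministic limit shapes for random walks with sorted increments. Closest to our work, Dette, Kroll and Volgushev (2026) obtained limit laws for the sorted histogram of a uniform sample and for rearranged copulas under independence. Their centring terms are as large as the noise that is being sorted. These results concern particular statistics at one completely flat target, where heavier smoothing would reduce the effect. They leave open whether a better initial estimate removes it over a class of functions.

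We answer this question for all linear initial estimates, and for arbitrary selection among $M$ of them, under normal errors and Hölder smoothness $s\ge2$. For three derivatives, the case studied by Birke and Dette, a single linear estimate gives at best the worst-case rate $n^{-1/3}$ in place of $n^{-3/7}$. Polynomially many candidates gain only a power of $\log n$. To recover $n^{-3/7}$ one needs curvature of order $n^{-1/7}$, or $\exp(cn^{1/7})$ candidates. To our knowledge these are the first matching upper and lower risk bounds for the method.

Section 2 contains the main results. Section 3 discusses the choice of the bandwidth and the scope of the lower bound. The proofs are given in the Appendix.

## 2 Convex estimation from linear smoothers

We observe
$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n.\tag{2.1}$$
The $X_i$ are i.i.d. with density $f$ on $[0,1]$. The $\varepsilon_i$ are i.i.d. standard normal and independent of the design. Both $f$ and $\sigma$ are bounded and bounded away from zero.

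Fix $s\ge2$ and $L>0$, and put $\ell=\lceil s\rceil-1$. Let $\|m\|_{(s)}$ be the maximum of the supremum norms of $m,\dots,m^{(\ell)}$ and the Hölder constant of order $s-\ell$ of $m^{(\ell)}$. For $0\le\kappa\le L/2$ define
$$\mathcal F_\kappa=\{m:\ \|m\|_{(s)}\le L,\ \ m(x)-\kappa x^2/2\text{ is convex}\}.$$
We also fix $1\le p<\infty$. Constants, and the meaning of "large $n$", depend only on $s,L,p$ and the bounds for $f$ and $\sigma$.

A *linear slope estimate* consists of a probability space $(\Omega,\mu)$ and a map
$$y\mapsto D_y=w_0+\sum_{i=1}^n y_iw_i,\qquad w_0,\dots,w_n\in L^1(\mu),\tag{2.2}$$
where the $w_i$ may depend measurably on the design. For $D\in L^1(\mu)$ let $D^*$ be its quantile function, and define the convex function
$$S(D)(x)=\int_0^xD^*(u)\,du .$$
The basic case is $\Omega=[0,1]$ and $D_Y=\hat m'$ for a linear smoother $\hat m$. Birke and Dette smooth the sorting step with a kernel $K_d$ and a bandwidth $h_d$. Their version is obtained from $D_Y(x,v)=\hat m'(x)-h_dv$ and $\mu(dx,dv)=K_d(v)\,dx\,dv$.

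Let $\mathcal E_M$ be the set of all estimates
$$\hat m_C=\hat a+S\big(D_Y^{\hat\jmath}\big),\tag{2.3}$$
where $D^1,\dots,D^M$ are linear slope estimates, and $\hat a\in\mathbb R$ and $\hat\jmath\in\{1,\dots,M\}$ are arbitrary statistics. This covers every choice of the starting point of the integration. It also covers cross-validation over any list of $M$ combinations of kernels, degrees and global or local bandwidths.

The following heuristic explains the rates. With bandwidth $h$, the noise in $\hat m'$ has size $\tau=(nh^3)^{-1/2}$. It oscillates, so that integration reduces it to $\tau h$. Where $m'$ is constant, sorting separates the negative from the positive errors and the cancellation is lost. A stretch of length $\lambda$ on which $m'$ varies by less than $\tau$ thus produces an error of order $\tau\lambda$. Curvature $\kappa$ restricts $\lambda$ to $\tau/\kappa$, while $M$ candidates can describe the position of such stretches to a resolution of $1/\log M$. Balancing $\tau\lambda$ against the bias $h^s$ leads to
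$$r_n(M,\kappa)=\min\big\{(n\log^2(eM))^{-s/(2s+3)},\ (n\kappa)^{-s/(s+3)}\big\},\tag{2.4}$$
where the second term is infinite for $\kappa=0$. Our main results show that no choice of the weights does better.

**Theorem 2.1.** *In model (2.1) there are constants $c,C>0$ such that, for all large $n$, all $M\ge1$ and all $\kappa\in[0,L/2]$,*
$$c\rho_n\le\inf_{\hat m_C\in\mathcal E_M}\ \sup_{m\in\mathcal F_\kappa}E\|\hat m_C-m\|_p\le C\rho_n,\qquad\rho_n=\max\{n^{-s/(2s+1)},\,r_n(M,\kappa)\}.$$

The loss is not caused by the difficulty of selecting a candidate. It persists for an oracle that knows $m$.

**Theorem 2.2.** *In model (2.1) there are constants $A,c>0$ with the following property. Let $n$ be large, $\kappa\in[0,L/2]$ and $r_n(M,\kappa)\ge An^{-s/(2s+1)}$. For any linear slope estimates $D^1,\dots,D^M$ there is an infinitely differentiable $m\in\mathcal F_\kappa$ with*
$$P_m\Big(\min_{j\le M}\ \min_{a\in\mathbb R}\|a+S(D^j_Y)-m\|_1>c\,r_n(M,\kappa)\Big)\ge\frac12 .$$

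Comparing the terms of $\rho_n$ gives the following consequence.

**Corollary 2.3.** *For $M=1$ the optimal risk in Theorem 2.1 has the following order.*

| curvature bound | optimal risk | for $s=3$ |
|---|---|---|
| $\kappa\le n^{-s/(2s+3)}$ | $n^{-s/(2s+3)}$ | $n^{-1/3}$ |
| $n^{-s/(2s+3)}\le\kappa\le n^{-(s-2)/(2s+1)}$ | $(n\kappa)^{-s/(s+3)}$ | $(n\kappa)^{-1/2}$ |
| $\kappa\ge n^{-(s-2)/(2s+1)}$ | $n^{-s/(2s+1)}$ | $n^{-3/7}$ |

*For sequences $M_n$ and $\kappa_n$, the optimal risk is $O(n^{-s/(2s+1)})$ if and only if*
$$\liminf_{n\to\infty}\big(\kappa_nn^{(s-2)/(2s+1)}+n^{-1/(2s+1)}\log M_n\big)>0 .$$

**Remark 2.4.** The first line allows $\kappa>0$, so strict convexity alone does not improve the worst case. The unfavourable function depends on $n$, and there is no conflict with limit theorems at a fixed function. For $2\le s<6$ the rate $n^{-s/(2s+3)}$ is even slower than $n^{-2/5}$. The critical order $n^{1/(2s+1)}$ of $\log M$ is that of the metric entropy of the whole Hölder ball at the minimax accuracy.

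## 3 Further discussion

We begin with a deterministic illustration of the lost cancellation.

**Example 3.1.** Let $N$ be a positive integer and $a>0$. The function $g(x)=a\sin(2\pi Nx)$ has uniform distance $a$ from the convex function $0$. Since $(g')^*(u)=-2\pi Na\cos(\pi u)$, we obtain
$$S(g')(x)=-2Na\sin(\pi x).$$
Whatever constant is added, the error has grown by a factor of order $N$.

The rates in Corollary 2.3 are attained by a standard smoother. Let $\tilde m$ be the local polynomial estimate of degree $\ell$ and bandwidth $h$, with a fixed continuously differentiable kernel that is positive on $(-1,1)$ and zero elsewhere. On an exponentially unlikely set of designs, specified in Section 4.4, we put $\tilde m=0$. Define
$$\tilde m_C(x,u_0)=\tilde m(u_0)+\int_{u_0}^x(\tilde m')^*(u)\,du .$$

**Theorem 3.2.** *In model (2.1), for large $n$, $n^{-1/2}\le h\le1/2$, $m\in\mathcal F_\kappa$ and all $x,u_0\in[0,1]$,*
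$$\big(E|\tilde m_C(x,u_0)-m(x)|^p\big)^{1/p}\le C\Big(h^s+\frac1{\sqrt{nh}}+\min\Big\{\frac1{\sqrt{nh^3}},\frac1{\kappa nh^3}\Big\}\Big).$$

By Minkowski's inequality the bound also holds for the average over $u_0$ recommended by Birke and Dette. Smoothing with a density $K_d$ on $[-1,1]$ changes a quantile function by at most $h_d$, so it adds at most $h_d$ to our upper bounds. For $s=3$ and no curvature bound, a rate-optimal bandwidth is $n^{-1/9}$, which is larger than the customary $n^{-1/7}$.

**Remark 3.3.** Finitely many continuous tuning parameters cannot restore the minimax rate if they act in a Lipschitz way. Let $D^\theta$, $\theta\in[0,1]^d$, be linear slope estimates with
$$\|D^\theta_y-D^{\theta'}_y\|_{L^1(\mu)}\le n^k(1+|y|)\,|\theta-\theta'|$$
for fixed $d$ and $k$. Sorting is a contraction in $L^1$, and $1+|Y|\le n$ with probability tending to one, uniformly over $\mathcal F_0$. Rounding $\theta$ to a grid of mesh $n^{-k-2}$ then changes the estimate by $O(1/n)$. By Theorem 2.2, every rule for choosing $\theta$ has worst-case risk over $\mathcal F_0$ at least of order $(n\log^2n)^{-s/(2s+3)}$.

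**Remark 3.4.** Some restriction on the initial estimate is necessary, because an estimate that is already convex is not changed by sorting its derivative. For example, the $L^2$-projection of $\tilde m$ onto the convex functions attains $n^{-s/(2s+1)}$ in $L^2$ when $h=n^{-1/(2s+1)}$.

**Remark 3.5.** Our proofs do not use the asymptotic results of Birke and Dette. In the July 2005 version of their paper, conditions (2.11.c) and (2.11.d) imply $nh_r^4h_d^2\to0$, which contradicts (2.11.e). Theorem 3.2 confirms the rate stated there whenever the curvature is bounded away from zero, $h\asymp n^{-1/7}$ and $h_d=O(n^{-3/7})$, for the local polynomial estimate and normal errors.

## 4 Appendix: Proofs

### 4.1 Proof of Theorems 2.1 and 2.2

We use Theorem 3.2 and the following two lemmas, all of which are proved below. Divide $[0,1]$ into $N$ equal *cells*. Call a design *$N$-balanced* if no cell contains more than $2\|f\|_\infty n/N$ points.

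**Lemma A.1.** *There is a constant $c_0>0$ with the following property. Let $N=KQ$, where $K$ and $Q/2000$ are positive integers, and suppose that*
$$nK^2\le N^{2s+3},\qquad\kappa\le\min\{L/2,\ c_0K^2N^{-s}\}.\tag{4.1}$$
*Then there is a prior on the infinitely differentiable members of $\mathcal F_\kappa$ such that, for every $N$-balanced design and every linear slope estimate,*
$$P\Big(\min_a\|a+S(D_Y)-m\|_1\le c_0N^{-s}\Big)\le2e^{-K/800}.\tag{4.2}$$
*The probability refers to the prior and the errors.*

**Lemma A.2.** *Let $n$ be large, $h\ge n^{-1/2}$, and let $K\ge1$ be an integer with $Kh\le1/2$. If $M\ge e^{5K}$, then some $\hat m_C\in\mathcal E_M$ satisfies*
$$\sup_{m\in\mathcal F_0}E\|\hat m_C-m\|_p\le C\big(h^s+K^{-1}(nh^3)^{-1/2}\big).$$

To prove Theorem 2.2, define $K_0$ by $(nK_0^2)^{-s/(2s+3)}=r_n$. From (2.4),
$$K_0\ge\log(eM),\qquad\kappa\le n^{-1}r_n^{-(s+3)/s}=K_0^2r_n .$$
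Put $K=\lceil C_1K_0\rceil$ with $C_1=\max\{2400,\,2001^s/c_0\}$, and let $A=2C_1$. The hypothesis on $r_n$ gives $K_0\le n^{1/(2s+1)}/A$, so that $K\le n^{1/(2s+1)}$. Hence $N_0=(nK^2)^{1/(2s+3)}$ lies between $K$ and $n^{1/(2s+1)}$.

Let $N$ be the smallest multiple of $2000K$ with $N\ge N_0$. Then $N\le2001N_0$, and
$$N^{-s}\ge2001^{-s}\frac{K_0}Kr_n\ge c\,r_n,\qquad K^2N^{-s}\ge2001^{-s}C_1\kappa .$$
Thus (4.1) holds. Since $N=O(n^{1/5})$, Chernoff's inequality shows that the design is $N$-balanced with probability at least $3/4$ for large $n$. For such a design, the event in (4.2) occurs for at least one of the $M$ candidates with probability at most $2M(eM)^{-3}<1/4$. Some $m$ in the support of the prior therefore has the property claimed in Theorem 2.2.

For the lower bound in Theorem 2.1 it remains to recall the usual bound $cn^{-s/(2s+1)}$, which holds for all estimates. Let $\psi\ne0$ be smooth with support in $(0,1)$, and let $N\asymp n^{1/(2s+1)}$. For small $c$, the functions
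$$\frac{3L}8x^2+cN^{-s}\sum_{j=0}^{N-1}\pm\psi(Nx-j)$$
belong to $\mathcal F_{L/2}\subset\mathcal F_\kappa$. Changing one sign gives an $L^1$-distance of order $N^{-s-1}$ and a bounded Kullback–Leibler divergence. Assouad's lemma [see Tsybakov (2009), Chapter 2] gives the bound.

For the upper bound we distinguish three cases.

- If $r_n=(n\kappa)^{-s/(s+3)}$, apply Theorem 3.2 with $h=\rho_n^{1/s}$.
- Otherwise, if $M<e^5$, apply Theorem 3.2 with $h=n^{-1/(2s+3)}$.
- In the remaining case apply Lemma A.2 with $K=\lfloor\min\{\frac15\log M,\frac14n^{1/(2s+1)}\}\rfloor$ and $h=(nK^2)^{-1/(2s+3)}$. Then $Kh\le1/2$, and both terms of the bound equal $h^s=O(\rho_n)$. □

### 4.2 Proof of Lemma A.1

We divide $[0,1]$ into $K$ blocks. On each block, $m'$ is either almost constant or a staircase with random steps. An estimate that reproduces the staircase must react strongly to certain oscillations in the data. The same oscillations occur in the noise, and they spoil the estimate when the block is flat.

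The difficulty is that sorting does not tie a point $z\in\Omega$ to a position in $[0,1]$. The weights might send their noisy values to whichever blocks happen to be steep. Lemma A.4 excludes this. Throughout, put
$$\beta=1/1000,\qquad\delta=(\beta/64)e^{-16/\beta}.$$

**Lemma A.3.** *Consider disjoint intervals $I\subset[0,1]$ of common length $\lambda$, and numbers $v_I$ with $|m'-v_I|\le\theta$ on $I$. If $G$ is convex and $\|G-m\|_1\le\beta^3\theta\lambda/4$, then $|G'-v_I|\le2\theta$ on every $I$, except on a set of total measure at most $3\beta$.*

**Lemma A.4.** *Let $\zeta$ be uniform on $[-1/8,1/8]^K$. Let*
$$F^a_\zeta(z)=d^a(z)+\langle w(z),\zeta\rangle,\qquad a=1,2,$$
*where $d^1,d^2$ and $w$ are measurable on $(\Omega,\mu)$. For distinct $k,k'\in\{1,\dots,K\}$, say that $z$ has the label $(k,k')$ at $\zeta$ if*
$$|F^1_\zeta(z)-k-\zeta_k|\le\delta,\qquad|F^2_\zeta(z)-k'-\zeta_{k'}|\le\delta .$$
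*Call $\zeta$ exceptional if there is a set of labelled points of measure at least $\beta$, within which the points whose label contains any given index have measure at most $2/K$. Then the exceptional $\zeta$ lie in a set of probability at most $e^{-K}$.*

*Step 1: the prior.* Group the $N$ cells into $K$ blocks of $Q$ cells. The first $\beta Q$ cells of a block are *connecting cells*. The other $q=(1-\beta)Q$ cells form its *core*; note that $q$ is even. Put
$$b=c_1N^{1-s},\qquad\Delta=2bQ/\delta,$$
with a small constant $c_1$. For $k\le K$ and $l\le q/2$ take independent uniform variables
$$\zeta_k\in[-\tfrac18,\tfrac18],\qquad\eta_k\in\{0,1\},\qquad\omega_{k,l}\in[-\tfrac14,\tfrac14],$$
and define
$$t_k=\Delta(k+\zeta_k),\qquad a_{k,i}=t_k+\eta_kb\big(i+(-1)^i\omega_{k,\lceil i/2\rceil}\big),\quad i=1,\dots,q.\tag{4.3}$$

We assign values $v_1,\dots,v_N$ to the cells and put $v_0=0$. The $i$th core cell of block $k$, called cell $(k,i)$, receives the value $a_{k,i}-\kappa k/K$. The $r$th connecting cell of block $k$ receives
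$$\bar t_{k-1}+\frac r{\beta Q}\Big(t_k-\frac{\kappa k}K-\bar t_{k-1}\Big),$$
where $\bar t_0=0$ and $\bar t_k=t_k-\kappa k/K+\eta_kb(q+1)$.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $\chi_j(x)=\chi((Nx-j+1)/\beta)$ and define
$$m(0)=0,\qquad m'(x)=\kappa x+\sum_{j=1}^N(v_j-v_{j-1})\chi_j(x).$$

We take $c_0=\beta^3\alpha c_1/8$, where $\alpha\le1/20$ is an absolute constant fixed in Step 4. Then (4.1) gives
$$\kappa/K\le\alpha b/Q.\tag{4.4}$$
Since $3\Delta/4\ge\kappa/K+b(q+1)$, all increments $v_j-v_{j-1}$ are nonnegative. They are at most $2b+5\Delta/(4\beta Q)$, which is an absolute multiple of $b$. The derivatives $\chi_j'$ have disjoint supports and $s\ge2$, so
$$\|m-\kappa x^2/2\|_{(s)}\le CbN^{s-1}=Cc_1.$$
Hence $m\in\mathcal F_\kappa$ if $c_1$ is small.

*Step 2: a decomposition of the noise.* By construction,
$$m=m^{[1]}_\eta+m^{[2]}_\zeta+b\sum_{k,l}\eta_k\omega_{k,l}\psi_{k,l}.\tag{4.5}$$
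Here the first term depends only on $\eta$, and the second is a linear function of $\zeta$ alone. If $j$ is the number of cell $(k,2l-1)$ and $\phi_j=\chi_j-\chi_{j+1}$, then
$$\psi_{k,l}(x)=\int_0^x(\phi_{j+1}-\phi_j)=-\int_{x-1/N}^x\phi_j .$$
Thus $|\psi_{k,l}|\le1/N$, its support lies in three cells, and each point belongs to at most two supports.

Identify $\psi_{k,l}$ with the vector of its values at the design points. For a balanced design, the matrix $(b/Q)^2\sum\psi_{k,l}\psi_{k,l}^T$ has operator norm at most
$$12\|f\|_\infty\frac n{N^3}\frac{b^2}{Q^2}=12\|f\|_\infty c_1^2\frac{nK^2}{N^{2s+3}}\le\inf\sigma^2,$$
provided that $c_1$ is small. We may therefore represent the noise vector as
$$\frac bQ\sum_{k,l}\gamma_{k,l}\psi_{k,l}+\xi,\tag{4.6}$$
with independent standard normal $\gamma_{k,l}$ and an independent centred normal vector $\xi$.

An *experiment* is a tuple $(\zeta,\eta,\omega,\gamma,\xi)$. It determines $m$ and $Y$. It *succeeds* if the event in (4.2) occurs, and we denote the probability of success by $\pi$.

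*Step 3: consequences of success.* Replace $\Omega$ by $\Omega\times[0,1]$, which changes no quantile function. By breaking ties with the second coordinate, we can write $D_Y=D_Y^*(U)$ almost everywhere, where the rank $U$ is uniform on $[0,1]$ under $\mu$.

Call $z$ *regular* if $U(z)$ lies in a core cell $(k,i)$ and
$$|D_Y(z)-a_{k,i}|\le\begin{cases}2\alpha b&\text{if }\eta_k=1,\\2\alpha b/Q&\text{if }\eta_k=0.\end{cases}\tag{4.7}$$
We then call $k$ the block of $z$. In particular,
$$|D_Y(z)-t_k|\le2bQ=\delta\Delta.\tag{4.8}$$

On the last fraction $1-\beta$ of cell $(k,i)$ we have $|m'-a_{k,i}|\le\kappa/K$. If $\eta_k=0$, then $a_{k,i}=t_k$ and this inequality holds on the whole core. In view of (4.4) we can apply Lemma A.3 twice:

- to these parts of the core cells with $\eta_k=1$, with $\lambda=(1-\beta)/N$ and $\theta=\alpha b$;
- to the cores with $\eta_k=0$, with $\lambda=(1-\beta)/K$ and $\theta=\alpha b/Q$.

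In both cases $\beta^3\theta\lambda/4\ge c_0N^{-s}$. The intervals leave out a set of measure at most $2\beta$. Hence in a successful experiment
$$\mu(z\text{ is not regular})\le8\beta.\tag{4.9}$$

*Step 4: four coupled experiments.* Let $(\eta',\omega',\gamma',\xi')$ be an independent copy of $(\eta,\omega,\gamma,\xi)$, also independent of $\zeta$. For each $(k,l)$, redraw the pair $(\omega_{k,l},\gamma'_{k,l})$ independently from its conditional law given $\omega_{k,l}-\gamma'_{k,l}$. The new pair has the form $(\omega_{k,l}+u_{k,l},\,\gamma'_{k,l}+u_{k,l})$.

The $u_{k,l}$ are i.i.d., independent of $(\zeta,\eta,\eta')$, and have a fixed law without atoms. Choose $\alpha\in(0,1/20]$ such that $P(|u_{k,l}|>8\alpha)\ge1/2$. Write $\eta u=(\eta_ku_{k,l})$ and consider the experiments
$$\begin{aligned}&1:\ (\zeta,\eta,\omega,\gamma,\xi),&&2:\ (\zeta,\eta,\omega+\eta u,\gamma,\xi),\\&3:\ (\zeta,\eta',\omega',\gamma',\xi'),&&4:\ (\zeta,\eta',\omega',\gamma'+\eta u,\xi').\end{aligned}$$

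Given $\zeta$, experiments 1 and 3 are i.i.d. By Jensen's inequality both succeed with probability at least $\pi^2$. Next condition on $\zeta,\eta,\gamma,\xi,\eta',\omega',\xi'$, on all differences $\omega_{k,l}-\gamma'_{k,l}$, and on those $\omega_{k,l}$ with $\eta_k=0$. The pairs of experiments $(1,3)$ and $(2,4)$ are then i.i.d. A second application of Jensen's inequality gives
$$P(\text{all four experiments succeed})\ge\pi^4.\tag{4.10}$$

Let $D_1,\dots,D_4$ be the four values of $D_Y$. By (4.5), (4.6) and (2.2),
$$D_2-D_1=Q\,(D_4-D_3).\tag{4.11}$$

*Step 5: the four experiments rarely succeed together.* Let $\Gamma$ be the union of the cells $(k,i)$ with
$$\eta_k=1,\qquad\eta_k'=0,\qquad|u_{k,\lceil i/2\rceil}|>8\alpha.$$
Its length $|\Gamma|$ is a sum of $K$ independent variables in $[0,1/K]$ and has mean at least $(1-\beta)/8>1/10$. Hoeffding's inequality gives $P(|\Gamma|<1/20)\le e^{-K/200}$.

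Condition on all variables except $\zeta$. By (4.5), the functions $D_a/\Delta$ are affine in $\zeta$ with a common linear part. Apply Lemma A.4 to the pairs $(D_1/\Delta,D_a/\Delta)$ for $a=2,3,4$. With probability at least $1-3e^{-K}$, the vector $\zeta$ is exceptional for none of them.

Suppose that this is so, that $|\Gamma|\ge1/20$, and that all four experiments succeed. By (4.8), a point that is regular in experiments 1 and $a$ with different blocks is labelled by these blocks. Since the ranks are uniform, each index occurs in such labels on a set of measure at most $2/K$. These points therefore have measure less than $\beta$.

Together with (4.9), this shows that outside a set of measure at most $32\beta+3\beta<1/20$, every $z$ is regular in all four experiments and has the same block in each. Hence there is such a $z$ whose rank in experiment 1 lies in a cell $(k,i)\subset\Gamma$. Let $(k,i')$ be its cell in experiment 2.

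Since $\eta'_k=0$, (4.7) gives $|D_4(z)-D_3(z)|\le4\alpha b/Q$. By (4.11), $|D_2(z)-D_1(z)|\le4\alpha b$. Using (4.7) in experiments 1 and 2, we obtain
$$\Big|\,i+(-1)^i\omega_{k,\lceil i/2\rceil}-i'-(-1)^{i'}(\omega+u)_{k,\lceil i'/2\rceil}\Big|\le8\alpha<\frac12 .$$
The entries of $\omega$ and $\omega+u$ lie in $[-1/4,1/4]$, so $i=i'$. But then $|u_{k,\lceil i/2\rceil}|\le8\alpha$, which contradicts the definition of $\Gamma$.

By (4.10) we conclude that $\pi^4\le e^{-K/200}+3e^{-K}\le4e^{-K/200}$. This proves (4.2). □

### 4.3 Proof of Lemmas A.3 and A.4

For Lemma A.3 put $d=\beta\lambda/2$. At most $\beta/\lambda$ of the intervals satisfy $\int_I|G-m|>\theta d^2$, and their total length is at most $\beta$. In any other interval, let $x$ have distance at least $2d$ from both ends. By convexity,
$$d^2G'(x)\le\int_x^{x+d}\big(G(u+d)-G(u)\big)\,du\le d^2(v_I+\theta)+\theta d^2 .$$
Differences to the left give $G'(x)\ge v_I-2\theta$. The omitted margins have total length at most $2\beta$. □

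For Lemma A.4 put $r=\lceil\beta K/8\rceil$. Call a tuple $(z_1,\dots,z_r)$ *separated* at $\zeta$ if all its points are labelled and the $2r$ indices in the labels are distinct. If $\zeta$ is exceptional, we may choose the points one after another. At each step, the indices already used exclude a measure of at most $4(r-1)/K<\beta/2$. Hence
$$\mu^{\otimes r}(\text{separated tuples})\ge(\beta/2)^r.\tag{4.12}$$
We shall show that for every fixed tuple
$$P(\text{the tuple is separated at }\zeta)\le2^K(32\delta)^r.\tag{4.13}$$
By Fubini's theorem and Markov's inequality, (4.12) then has probability at most
$$2^K(64\delta/\beta)^r\le2^Ke^{-2K}\le e^{-K}.$$

There are too many label sequences for a union bound, so we prove (4.13) by packing. Let $\Lambda=((k_i,k_i'))_{i\le r}$ have $2r$ distinct indices. Let $C_\Lambda$ be the set of $\zeta\in[-1/8,1/8]^K$ at which each $z_i$ has the label $(k_i,k_i')$. On the $r$-dimensional space of vectors supported on $\{k_1,\dots,k_r\}$ define
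$$|v|_\Lambda=\max_{i\le r}\max\big\{|\langle w(z_i),v\rangle-v_{k_i}|,\ |\langle w(z_i),v\rangle-v_{k_i'}|\big\}.$$
Since $v_{k_i'}=0$, we have $\|v\|_\infty\le2|v|_\Lambda$, so this is a norm. By comparison of volumes, its ball of radius $1/16$ contains a set $V_\Lambda$ of at least $(32\delta)^{-r}$ points with mutual distances greater than $2\delta$.

The translates $C_\Lambda+v$, $v\in V_\Lambda$, lie in $[-1/4,1/4]^K$. For fixed $\Lambda$ they are disjoint, because each linear form in the definition of $|\cdot|_\Lambda$ varies by at most $2\delta$ on $C_\Lambda$. Moreover, at any point $\zeta$ of such a translate,
$$|F^1_\zeta(z_i)-k_i|\le\delta+\tfrac1{16}+\tfrac14<\tfrac12,\qquad|F^2_\zeta(z_i)-k_i'|\le\delta+\tfrac1{16}+\tfrac14<\tfrac12 .$$
Thus $\Lambda$ can be recovered from $\zeta$ by rounding, and translates belonging to different $\Lambda$ are disjoint as well. It follows that
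$$(32\delta)^{-r}\sum_\Lambda\operatorname{vol}(C_\Lambda)\le2^{-K}.$$
Division by the volume $4^{-K}$ of the original cube gives (4.13). □

### 4.4 Proof of Theorem 3.2

Divide $[0,1]$ into $\lceil4(\ell+1)/h\rceil$ equal intervals. We put $\tilde m=0$ unless each of them contains between half and twice its expected number of design points. The excluded designs have probability at most $C\sqrt n\,e^{-c\sqrt n}$ and contribute negligibly to the risk. From now on we condition on one of the other designs. We write $[\,\cdot\,]_r$ for the conditional $L^r$-norm and put $\tau=(nh^3)^{-1/2}$.

Within distance $h/2$ of any $x$ there are $\ell+1$ pairwise nonadjacent intervals of the partition. The normalized local design matrix is therefore bounded and uniformly positive definite, and its derivative is $O(1/h)$. Hence $\tilde m=\sum W_iY_i$, where the weights reproduce polynomials of degree $\ell$ and
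$$|W_i(x)|+h|W_i'(x)|\le\frac C{nh}\,I\{|X_i-x|<h\}.\tag{4.14}$$

Put $H=\tilde m-m$ and write $H'=B+Z$, where $B$ is the conditional mean of $H'$. For every fixed $r$,
$$[H(x)]_r\le C(h^s+\tau h),\qquad[Z(x)]_r\le C\tau.\tag{4.15}$$
Subtracting from $m$ either its Taylor polynomial of degree $\ell$ or its tangent at $x$ gives
$$|B(x)|\le C\min\{h^{s-1},\ m'(x+h)-m'(x-h)\},\tag{4.16}$$
where $m'$ is continued by constants outside $[0,1]$.

We first show that for every $t\in\mathbb R$
$$\int_0^1\Big(|B(v)|-\tfrac12|m'(v)-t|\Big)_+dv\le Ch^s.\tag{4.17}$$
Since $m'$ is monotone, the integrand vanishes outside an interval $[x_1,x_2]$ with $m'(x_2)-m'(x_1)\le Ch^{s-1}$. Points within $h$ of $x_1$ or $x_2$ contribute $O(h^s)$ by the first bound in (4.16). By the second bound, the remaining points, if there are any, contribute at most
$$C\int_{x_1+h}^{x_2-h}\big(m'(v+h)-m'(v-h)\big)dv\le2Ch\big(m'(x_2)-m'(x_1)\big)=O(h^s).$$

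For absolutely continuous $g$ put $d_g=g-g(0)-S(g')$. For every $t$ we have
$$0\le d_g(x)\le\int_0^x(g'-t)_++\int_x^1(t-g')_+.\tag{4.18}$$
The first inequality holds because $S(g')(x)$ is the smallest integral of $g'$ over a set of measure $x$. The second follows from $S(g')(x)\ge tx-\int_0^1(t-g')_+$.

Take $g=\tilde m$ and $t=m'(x)$. Monotonicity of $m'$ and (4.17) give
$$d_{\tilde m}(x)\le\int_0^1\big(|H'(v)|-|m'(v)-m'(x)|\big)_+dv\le Ch^s+\int_0^1\Big(|Z(v)|-\frac\kappa2|v-x|\Big)_+dv .$$
For $z,d\ge0$ we have $(z-d)_+\le\min\{z,z^3/d^2\}$. By Minkowski's inequality and (4.15), the last integral has $[\,\cdot\,]_p$-norm at most
$$C\int_0^1\min\Big\{\tau,\frac{\tau^3}{\kappa^2(v-x)^2}\Big\}dv\le C\min\{\tau,\tau^2/\kappa\}.$$
The theorem follows from $\tilde m_C(x,u_0)-m(x)=H(x)-d_{\tilde m}(x)+d_{\tilde m}(u_0)$. □

### 4.5 Proof of Lemma A.2

We keep the notation and the conditioning of Section 4.4. On the excluded designs all candidates are zero. Put $R=C_2(h^s+\tau/K)$ with a large constant $C_2$. Let $\mathcal I$ denote linear interpolation at the knots $k/K$, $k=0,\dots,K$. The intervals between neighbouring knots are called blocks.

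A candidate is specified by

- a vector $j\in\mathbb Z^{K+1}$ with $\sum|j_k|\le K+1$,
- a set $T$ of knots containing $0$ and $1$,
- a union $J$ of blocks.

Let $G$ interpolate the values $\tilde m(k/K)-j_kR$ linearly at the knots in $T$, and put
$$g=G+(\tilde m-\mathcal I\tilde m)\,I_J .$$
Then $g$ is absolutely continuous and $g'$ has the form (2.2). The number of candidates is at most $8^{K+1}2^{K-1}2^K\le e^{5K}$.

Let $\hat m_C$ be that function $g(0)+S(g')$ which is closest to $\tilde m$ in $L^p$. For every candidate,
$$\|\hat m_C-m\|_p\le\|g-m\|_p+\|d_g\|_p+2\|H\|_p .$$
By (4.15) it suffices to find one candidate, which may depend on $m$ and the data, such that $[g(x)-m(x)]_p$ and $[d_g(x)]_p$ are $O(R)$ uniformly in $x$.

*Choice of $j$.* Since $Kh\le1/2$, the normal variables $H_k=H(k/K)$ are independent. For large $C_2$, (4.15) gives $E\exp(2|H_k|/R)\le e$, and hence
$$P\Big(\sum_k|H_k|>(K+1)R\Big)\le e^{-K-1}.$$
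On this event take $j=0$. Otherwise let $j_k$ be $H_k/R$ rounded towards zero. By the Cauchy–Schwarz inequality, $\nu=\max_k|H_k-j_kR|$ satisfies, for each fixed $r$,
$$E\nu^r\le R^r+C(K+1)R^re^{-(K+1)/2}\le CR^r.$$

*Choice of $T$.* Choose $T$ so that $G$ is the greatest convex minorant of all $K+1$ corrected values. As in Aguilera, Forzani and Morin (2010), comparison with the convex function $\mathcal Im-\nu$ gives $|G-\mathcal Im|\le\nu$. Both functions are linear on each block, so $|G'-(\mathcal Im)'|\le2K\nu$.

*Choice of $J$.* Let $J$ consist of the blocks on which $m'$ increases by more than $KR$. Outside $J$ we have $g=G$ and
$$|g-m|\le\nu+R,\qquad|G'-m'|\le V:=K(2\nu+R).\tag{4.19}$$
On $J$ we have
$$g-m=(G-\mathcal Im)+H-\mathcal IH.\tag{4.20}$$
Thus $[g(x)-m(x)]_p\le CR$.

To bound $d_g(x)$, let $t$ be a subgradient of $G$ at $x$, truncated to the interval $[m'(x)-V,\,m'(x)+V]$. By (4.19) and the monotonicity of $G'$ and $m'$, outside $J$ we have $g'\le t$ to the left of $x$ and $g'\ge t$ to the right. Only $J$ therefore contributes to (4.18).

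Put $\bar Z=|Z|+|(\mathcal IH)'|+2V$, so that $[\bar Z(v)]_{3p}\le CKR$. From (4.17), (4.18) and (4.20),
$$d_g(x)\le Ch^s+\int_J\Big(\bar Z(v)-\tfrac12|m'(v)-m'(x)|\Big)_+dv .$$
On the $i$th block of $J$ to either side of the block containing $x$, we have $|m'(v)-m'(x)|\ge(i-1)KR$. Using $(z-d)_+\le\min\{z,z^3/d^2\}$ once more, we obtain
$$[d_g(x)]_p\le Ch^s+\frac CK\,KR\Big(1+\sum_{i\ge2}\frac1{(i-1)^2}\Big)\le CR .\qquad\square$$
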